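# Glauber Dynamics and Restricted Stability: the Sherrington–Kirkpatrick Model near the de Almeida–Thouless Line

Claude

*Autonomous unpublished manuscript*

## Abstract

At low temperature, Glauber dynamics for the Sherrington–Kirkpatrick model mixes rapidly once the external field is strong enough. We determine the asymptotic strength required. At inverse temperature $\beta$ and field $h$, the dynamics mixes from every initial state in $O(n\log n)$ updates when $h^2\ge \beta^2(2\log\beta+C)$, and it fails to do so when $h^2\le\beta^2(2\log\beta-C)$. The threshold is therefore asymptotic to the de Almeida–Thouless line. The previous best polynomial-time sampler needed a field larger by a factor $\sqrt2$, or an oracle for the signs of the magnetizations. The proof uses a condition on spin systems that resembles restricted strong convexity in stochastic optimization.

## 1 Introduction

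We consider sampling from the Ising measure
$$
\mu(\sigma)=\frac{e^{\mathcal H(\sigma)}}{Z_n},\qquad \mathcal H(\sigma)=\frac12\sigma^TJ\sigma+\sum_{i=1}^n h_i\sigma_i,\qquad \sigma\in\{\pm1\}^n,
$$
in two settings:

- **Fixed interactions.** $J$ is any symmetric matrix with zero diagonal.
- **The Sherrington–Kirkpatrick (SK) model.** The entries $J_{ij}$, $i<j$, are independent $N(0,\beta^2/n)$.

The standard algorithm is Glauber dynamics, which resamples one spin at a time. For the SK model with $h_i\equiv h>0$, the natural limit for its efficiency is the de Almeida–Thouless (AT) line [3]. Let $Z\sim N(0,1)$, let $q$ be the unique solution of $q=\mathbb E\tanh^2(h+\beta\sqrt qZ)$ [20], and put
$$
\alpha(\beta,h)=\beta^2\,\mathbb E\,\mathrm{sech}^4(h+\beta\sqrt q Z).
$$
The line is $\alpha=1$. For large $\beta$ it lies at $h_{AT}(\beta)\sim\beta\sqrt{2\log\beta}$. We ask whether rapid mixing extends down to fields of this size.

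Our approach has a parallel in a different subject. Qu, Li and Xu [18] analyze the SAGA algorithm on objectives that lack global curvature. Following [1, 14], they require curvature only in a restricted sense, with a slack term. They then show that a Lyapunov function decreases geometrically until it reaches a tolerance set by that slack.

We formulate a condition of this kind for spin systems and call it *restricted stability*. It leads to three results.

1. Restricted stability implies mixing in $O(n\log n)$ updates and a constant spectral gap.
2. The SK model has this property whenever $\alpha$ is below a universal constant. For $\alpha>1$, mixing in $o(n^2)$ updates fails.
3. Consequently, the field threshold for $O(n\log n)$ mixing is $\beta\sqrt{2\log\beta+O(1)}$.

The closest result is due to Kumar, Sarkar, Tian and Zhu [11]. Their annealing algorithm samples in polynomial time when $h\ge(\sqrt2+o(1))h_{AT}$. It reaches $(1+o(1))h_{AT}$ if it is given the signs of the mean vector of $\mu$. We reach this threshold with ordinary Glauber dynamics, started anywhere.

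The difference is larger when expressed in temperature. For a large ratio $\theta=h/\beta$, the sampler of [11] without an oracle covers $\beta\le e^{(1/4-o(1))\theta^2}$. We cover $\beta\le ce^{\theta^2/2}$, which is optimal for $O(n\log n)$ mixing up to the constant $c$.

### 1.1 Related work

Spectral conditions on $J$ give functional inequalities and rapid mixing for $\beta<1/4$ in any field [4, 7, 10]. This range was extended to $\beta<1/2$ by Wang [24] and slightly further in [8]. In zero field, the preprint [15] establishes a constant gap for all $\beta<1$, while Sellke [19] proves exponentially slow mixing for large $\beta$.

Bandeira, El Alaoui and Rödder [6] obtain polynomial mixing at any temperature in a strong field. As computed in [11], they need $h=\Omega(\beta^2\sqrt{\log\beta})$. Paliy and Sohn [16] prove $O(n\log n)$ mixing for sufficiently large fields. They combine a drift condition with inequalities for configurations that have a large majority of $+1$ spins. Thus sparse operator norms already appear in [6, 11, 16], and their combination with a drift appears in [16]. Our condition differs in two ways: it is centered at a local maximum that depends on $J$, and it weights each spin by its stability there.

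On the static side, Toninelli [22] showed that replica symmetry fails for $\alpha>1$, and Lopatto [13] proved it on the other side of the line. We also use the counting of local maxima from [9, 21], a gradient estimate in the style of Bakry and Émery [5], and the cavity identity of [2]. The quadratic bound on the number of weakly stable spins goes back to the physical argument in [17].

## 2 Preliminaries

### 2.1 Restricted stability

The local field at site $i$ is $H_i(\sigma)=h_i+(J\sigma)_i$. The *stability* of the site is $\lambda_i(\sigma)=\sigma_iH_i(\sigma)$. A configuration is *stable* if all its stabilities are nonnegative. Every maximizer of $\mathcal H$ is stable.

Given weights $\omega_i\ge1$, define
$$
\mathcal W_R=\Big\{w\in[0,1]^n:\sum_i\omega_iw_i\le R\Big\},\qquad
\rho(R)=\max_{w,w'\in\mathcal W_R}\big\|\mathrm{diag}(w)^{1/2}J\,\mathrm{diag}(w')^{1/2}\big\|,
$$
where $\|\cdot\|$ is the operator norm.

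We say that $(J,h)$ has **restricted stability with parameters $(m,\Omega)$** if there are a stable configuration $\sigma^\circ$ and weights $1\le\omega_i\le\min\{1+\lambda_i(\sigma^\circ),\Omega\}$ such that
$$
\sum_i\omega_i^{-2}\le m,\qquad\qquad \rho(R)\le\frac1{56}\Big(\frac Rm\Big)^{1/3}\quad\text{for all }R\ge m. \tag{1}
$$
The first inequality allows at most $ms^2$ sites of weight at most $s$. The second asks $J$ to be small on sets of small total weight. The full norm $\|J\|$ may be arbitrarily large.

### 2.2 Assumption on the external field

For the SK model with an arbitrary deterministic field, our hypothesis involves only
$$
\kappa(\beta,h)=\frac{\beta^2}{n}\sum_{i=1}^n\mathbb E\,(1+|h_i+\beta Z|)^{-2}.
$$
This has the form of $\alpha$, with $\mathrm{sech}^4x$ replaced by $(1+|x|)^{-2}$ and $q$ by $1$.

### 2.3 The algorithm

We run Glauber dynamics in continuous time. Each site $i$ is updated at rate one, and its new value has mean $\tanh H_i(\sigma)$. Time $t$ thus corresponds to $\mathrm{Poisson}(nt)$ updates.

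Let $\sigma^i$ be $\sigma$ with spin $i$ flipped, and let $D_if(\sigma)=\sigma_i(f(\sigma)-f(\sigma^i))/2$. The generator is
$$
Lf=\sum_i(\tanh H_i-\sigma_i)D_if.
$$
We write $X_t$ for the chain, $P_t=e^{tL}$, and
$$
d(t)=\max_\sigma\|P_t(\sigma,\cdot)-\mu\|_{TV},\qquad t_{\rm mix}=\inf\{t:d(t)\le1/4\}.
$$
The spectral gap of $-L$ satisfies the standard inequality $e^{-t\cdot\mathrm{gap}}\le2d(t)$ [12].

## 3 Main result

We give the general theorem first, then its application to the SK model, and then corollaries for particular fields. All proofs are in Appendix A.

### 3.1 Fixed interactions

The Lyapunov function is the weighted distance from $\sigma^\circ$:
$$
\Psi(\sigma)=\sum_i\omega_i\mathbf 1\{\sigma_i\ne\sigma_i^\circ\}.
$$

**Theorem 1.** *Let $n\ge1000$. Suppose that $(J,h)$ has restricted stability with parameters $(m,\Omega)$, and that $k:=m/(4\Omega)\ge20\log n$. Then, for all $t\ge0$,*
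$$
d(t)\le6n^4e^{-t/2}+6n^2e^{-k/2}. \tag{2}
$$
*Moreover, $t_{\rm mix}\le9\log n$ and $\mathrm{gap}\ge1/4$.*

- Condition (1) implies $\mathcal H(\sigma^\circ)-\mathcal H(\sigma)\ge\Psi(\sigma)-5m$ (Lemma 1). This is the counterpart of the modified restricted convexity inequality in [18].
- As in [18], the Lyapunov function decreases geometrically until it reaches a tolerance, here of order $m$. Sampling requires a second step, which shows that the chain forgets its starting point inside the tolerance region.

### 3.2 The SK model

**Theorem 2.** *There is a universal constant $c_0>0$ with the following property. For each $\beta>0$ there are $n_\beta$ and $c_\beta>0$ such that, if $n\ge n_\beta$ and $h\in\mathbb R^n$ satisfies $\kappa(\beta,h)\le c_0$, then*
$$
t_{\rm mix}\le9\log n\qquad\text{and}\qquad \mathrm{gap}\ge1/4
$$
*with probability at least $1-e^{-c_\beta n}$ over $J$.*

The converse below is a consequence of Toninelli's theorem.

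**Theorem 3.** *Let $h_i\equiv h>0$ and $\alpha(\beta,h)>1$. Then $t_{\rm mix}/n$ does not tend to zero in probability. That is, for some $c>0$ we have $\mathbb P(t_{\rm mix}\ge cn)\ge c$ for infinitely many $n$.*

- The constants $9$ and $1/4$ do not depend on the temperature or the field.
- The main difficulty in Theorem 2 is that $\sigma^\circ$ and the weights depend on $J$. We show that the expected number of stable configurations is at most $2e^{m/4}$. The Gaussian estimate needed at each of them fails with conditional probability at most $2e^{-m}$, so a union bound suffices.

#### 3.2.1 Uniform field

**Corollary 1.** *There is a universal $c_1>0$ such that the following holds for $h_i\equiv h>0$.*

1. *If $\beta e^{-h^2/(2\beta^2)}\le c_1$, or if $\alpha(\beta,h)\le c_1$, then Theorem 2 applies.*
2. *If $\beta e^{-h^2/(2\beta^2)}\ge5$, then $\alpha(\beta,h)>1$ and Theorem 3 applies.*

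Define $h_{AT}(\beta)=\sup\{h>0:\alpha(\beta,h)>1\}$. Let $h_{\rm mix}(\beta)$ be the infimum of all $h_0>0$ such that $t_{\rm mix}=O(\log n)$ in probability for every $h\ge h_0$.

**Corollary 2 (Field threshold).** *For every $\beta>5$,*
$$
\beta\sqrt{2\log(\beta/5)}\ \le\ h_{AT}(\beta)\ \le\ h_{\rm mix}(\beta)\ \le\ \beta\sqrt{2\log(\beta/c_1)}.
$$
*In particular, $h_{\rm mix}/h_{AT}=1+O(1/\log\beta)$ as $\beta\to\infty$.*

#### 3.2.2 Random field

**Corollary 3.** *Let the $h_i$ be i.i.d., independent of $J$, with density bounded by $c_0/(4\beta^2)$. Then $t_{\rm mix}\le9\log n$ and $\mathrm{gap}\ge1/4$ with probability tending to one.*

This covers centered Gaussian fields of standard deviation at least $C\beta^2$. In that case a positive fraction of the sites still have very weak fields.

## 4 Conclusion and future work

Restricted stability identifies the threshold for $O(n\log n)$ mixing of the SK model with the AT line, asymptotically at low temperature. It does not give equality at finite $\beta$: our theorems leave the range $c_1<\alpha\le1$ undecided in general. For $\alpha>1$ we prove only a polynomial lower bound, along a subsequence of $n$.

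## A Proofs

### A.1 Glauber dynamics with fixed interactions

Assume the hypotheses of Theorem 1, and note that they give $\Omega\le m$. Put $N(R)=R^{2/3}m^{1/3}$. For $w\in\mathcal W_R$ and $a_i\ge0$, Hölder's inequality and $w_i\le1$ give
$$
\sum_iw_ia_i\le R^{2/3}\Big(\sum_i\omega_i^{-2}a_i^3\Big)^{1/3},\qquad\text{and in particular}\qquad\sum_iw_i\le N(R). \tag{3}
$$

Let $K_{ij}=\sigma_i^\circ J_{ij}\sigma_j^\circ$ and $\lambda_i=\lambda_i(\sigma^\circ)$. We encode $\sigma$ by $x_i=\mathbf 1\{\sigma_i\ne\sigma_i^\circ\}$. Then
$$
\Psi(\sigma)=\omega^Tx,\qquad \sigma_i^\circ H_i(\sigma)=\lambda_i-2(Kx)_i.
$$

**Lemma 1.** *For all $x,y\in\{0,1\}^n$,*
$$
y^TKx\le\tfrac1{56}\,(\omega^Tx+\omega^Ty+m).
$$
*Consequently $\mathcal H(\sigma^\circ)-\mathcal H(\sigma)\ge\Psi(\sigma)-5m$.*

*Proof.* Take $R=\omega^Tx+\omega^Ty+m$, so that $x,y\in\mathcal W_R$. By (3) and (1),
$$
y^TKx\le\rho(R)\|x\|_2\|y\|_2\le\rho(R)N(R)\le R/56.
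$$
For the second claim, write $\mathcal H(\sigma^\circ)-\mathcal H(\sigma)=2\lambda^Tx-2x^TKx$. Now use $\lambda_i\ge\omega_i-1$, the first claim with $y=x$, and
$$
\|x\|_1\le\Psi^{2/3}m^{1/3}\le\Psi/4+64m/27. \qquad\blacksquare
$$

An update at $i$ produces $-\sigma_i^\circ$ with probability $p_i(\sigma)=(1+e^{2\sigma_i^\circ H_i(\sigma)})^{-1}$. The variance of the new spin is
$$
v_i(\sigma)=\mathrm{sech}^2H_i(\sigma)=4p_i(1-p_i).
$$

**Lemma 2.** *For every $\sigma$, $\ \sum_i\omega_ip_i(\sigma)\le\Psi(\sigma)/2+11m$.*

*Proof.* Let $y_i=\mathbf 1\{(Kx)_i\ge\omega_i/4\}$. Lemma 1 gives
$$
\omega^Ty\le4y^TKx\le(\Psi+\omega^Ty+m)/14,
$$
so $\omega^Ty\le(\Psi+m)/2$.

If $y_i=0$, then $\sigma_i^\circ H_i\ge\omega_i/2-1$, and hence
$$
\omega_ip_i\le\omega_ie^{2-\omega_i}\le10\,\omega_i^{-2}.
$$
By (1), these sites contribute at most $10m$. ∎

The next lemma gives linear convergence up to the tolerance.

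**Lemma 3.** *For every $\sigma$ and $t\ge0$,*
$$
\mathbb P_\sigma\big(\Psi(X_t)>e^{-t/4}\Psi(\sigma)+57m\big)\le e^{-k}.
$$

*Proof.* For $0\le u\le1/4$ we have $e^u-1\le5u/4$ and $e^{-u}-1\le-7u/8$. So, for $0<a\le1/(4\Omega)$, Lemma 2 gives
$$
\begin{aligned}
e^{-a\Psi}Le^{a\Psi}&=\sum_i\Big[(1-x_i)p_i(e^{a\omega_i}-1)+x_i(1-p_i)(e^{-a\omega_i}-1)\Big]\\
&\le a\Big(\tfrac54\sum_i\omega_ip_i-\tfrac78\Psi\Big)\le a\,(14m-\Psi/4).
\end{aligned}
$$
For $0\le s\le t$, put $a_s=e^{(s-t)/4}/(4\Omega)$ and $M(s)=\mathbb E_\sigma e^{a_s\Psi(X_s)}$. Since $a_s'=a_s/4$, we obtain $M'(s)\le14ma_sM(s)$. Integrating,
$$
M(t)\le\exp\Big(\frac{e^{-t/4}\Psi(\sigma)+56m}{4\Omega}\Big).
$$
Markov's inequality finishes the proof. ∎

Define
$$
\mathcal B_0=\{\Psi\le58m\},\qquad\mathcal B_1=\{\Psi\le115m\},\qquad\mathcal W=\mathcal W_{343m}.
$$
By Lemma 2 and $v_i\le4p_i$, we have $v(\sigma)\in\mathcal W$ for every $\sigma\in\mathcal B_1$. Every coordinate vector also belongs to $\mathcal W$, because $\Omega\le m$. Since $\rho(343m)\le1/8$, it follows that
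$$
|J_{ij}|\le\tfrac18,\qquad\sum_jJ_{ij}^2w_j\le\tfrac1{64}\qquad\text{for all }i\text{ and }w\in\mathcal W. \tag{4}
$$

**Lemma 4.** *Let $0\le f\le1$, $g_i=D_iP_tf$, and $\Gamma_w=\sum_iw_ig_i^2$. For each fixed $w\in\mathcal W$, at every $\sigma\in\mathcal B_1$,*
$$
(\partial_t-L)\Gamma_w\le-\tfrac32\Gamma_w+\tfrac14\Gamma_{v(\sigma)}.
$$
*At every configuration, $(\partial_t-L+\frac32)\Gamma_w\le2n^2$.*

*Proof.* Put $B_{ij}=D_i\tanh H_j$, so that $B_{ii}=0$. We use the identities
$$
D_i(uu')=u\,D_iu'+u'(\sigma^i)\,D_iu,\qquad g_j(\sigma^i)=g_j-2\sigma_iD_jg_i .
$$
Applying $D_i$ to $\partial_tP_tf=LP_tf$ gives
$$
\partial_tg_i=Lg_i-g_i+\sum_jB_{ij}\,(g_j-2\sigma_iD_jg_i). \tag{5}
$$

By the mean value theorem, $B_{ij}=J_{ij}\,\mathrm{sech}^2(H_j+\zeta)$ with $|\zeta|\le2|J_{ij}|$. The function $\log\mathrm{sech}^2$ is $2$-Lipschitz. Together with (4), this yields
$$
|B_{ij}|\le2|J_{ij}|v_j,\qquad|B_{ij}-J_{ij}v_j|\le6J_{ij}^2v_j. \tag{6}
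$$

Spin $j$ flips at rate $(1-\sigma_j\tanh H_j)/2\ge v_j/4$. Therefore
$$
L(g_i^2)\ge2g_iLg_i+\sum_jv_j(D_jg_i)^2 .
$$
Combining this with (5) and (6), and then completing the square, we get
$$
\begin{aligned}
(\partial_t-L)g_i^2&\le-2g_i^2+2g_i(Bg)_i+\sum_jv_j\Big(8|g_iJ_{ij}||D_jg_i|-(D_jg_i)^2\Big)\\
&\le-2g_i^2+2g_i(Bg)_i+16g_i^2\sum_jJ_{ij}^2v_j\\
&\le-\tfrac74g_i^2+2g_i(Bg)_i.
\end{aligned} \tag{7}
$$

It remains to bound $Bg$. For its main part, $\rho(343m)\le1/8$ gives
$$
\sum_iw_i\Big(\sum_jJ_{ij}v_jg_j\Big)^2\le\frac{\Gamma_v}{64}.
$$
For the remainder in (6), Cauchy–Schwarz and two applications of (4) give
$$
\sum_iw_i\Big(\sum_jJ_{ij}^2v_j|g_j|\Big)^2\le\frac1{64}\sum_{i,j}w_iJ_{ij}^2v_jg_j^2\le\frac{\Gamma_v}{64^2}.
$$
Since $\frac18+\frac6{64}\le\frac14$, we obtain $\sum_iw_i(Bg)_i^2\le\Gamma_v/16$. Hence
$$
2\sum_iw_ig_i(Bg)_i\le(\Gamma_w+\Gamma_v)/4 .
$$
Summing (7) with weights $w_i$ proves the first claim.

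The second claim follows from $|g_i|\le1/2$, $|\partial_tg_i|\le n$ and $|L(g_i^2)|\le n/4$. ∎

**Proof of Theorem 1.** Fix $0\le f\le1$.

**1. Decay of the gradient on $\mathcal B_0$.** Let $G_t(\sigma)=\max_{w\in\mathcal W}\Gamma_w(t,\sigma)$. By Lemma 4 and Duhamel's formula, each $w\in\mathcal W$ satisfies
$$
\Gamma_w(t)\le ne^{-3t/2}+\int_0^te^{-3(t-s)/2}\,P_{t-s}\Big(\tfrac14G_s+2n^2\mathbf 1_{\mathcal B_1^c}\Big)\,ds .
$$
The right side does not depend on $w$, so it also bounds $G_t$.

Fix $T\ge0$ and $\sigma\in\mathcal B_0$, and put $Y(t)=P_{T-t}G_t(\sigma)$ for $t\le T$. Lemma 3 gives $P_u\mathbf 1_{\mathcal B_1^c}(\sigma)\le e^{-k}$ for all $u\ge0$. Applying $P_{T-t}$ to the bound on $G_t$, we find
$$
Y(t)\le U(t):=ne^{-3t/2}+\int_0^te^{-3(t-s)/2}\Big(\tfrac14Y(s)+2n^2e^{-k}\Big)\,ds .
$$
Then $U'\le-U+2n^2e^{-k}$. Since $\mathcal W$ contains the coordinate vectors,
$$
|D_iP_Tf(\sigma)|^2\le Y(T)\le ne^{-T}+2n^2e^{-k}. \tag{8}
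$$

**2. Comparison of starting points.** Any $\sigma\in\mathcal B_0$ is joined to $\sigma^\circ$ by at most $n$ flips, each of which decreases $\Psi$. This path stays in $\mathcal B_0$. Each flip changes $P_Tf$ by $2|D_iP_Tf|$, so (8) gives
$$
|P_Tf(\sigma)-P_Tf(\sigma^\circ)|\le2\sqrt2\,n^2(e^{-T/2}+e^{-k/2}).
$$

Let $t_0=4\log n$. Since $\Psi\le nm$ everywhere, Lemma 3 shows that $X_{t_0}\in\mathcal B_0$ with probability at least $1-e^{-k}$, from any start. Hence, for every $\sigma$,
$$
|P_{t_0+T}f(\sigma)-P_Tf(\sigma^\circ)|\le3n^2(e^{-T/2}+e^{-k/2}).
$$
Averaging over $\mu$ gives the same bound for $|\mu(f)-P_Tf(\sigma^\circ)|$. The triangle inequality proves (2) for $t\ge t_0$. For $t<t_0$ the bound (2) is trivial.

**3. Mixing time and gap.** By (2), $d(9\log n)\le6n^{-1/2}+6n^{-8}\le1/4$. Taking $t=k$ instead gives
$$
e^{-k\cdot\mathrm{gap}}\le2d(k)\le n^5e^{-k/2}\le e^{-k/4}. \qquad\blacksquare
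$$

### A.2 Glauber dynamics for the SK model

Write $\psi(y)=(1+y)^{-2}$ for $y\ge0$. The following lemma controls both the number of stable configurations and their stabilities.

**Lemma 5.** *If $n\ge3$ and $\kappa=\kappa(\beta,h)\le1/80$, then*
$$
\mathbb E\sum_{\sigma\ \mathrm{stable}}\exp\Big(\sum_i\psi(\lambda_i(\sigma))\Big)\le2\exp(20\kappa n/\beta^2).
$$

*Proof.* For fixed $\sigma$, the Gaussian variables $\sigma_i(J\sigma)_i$ have variances $\beta^2(n-1)/n$ and pairwise covariances $\beta^2/n$. They therefore have the joint law of $\beta bz_i+t$, where
$$
b=\sqrt{(n-2)/n},\qquad t=\beta z_0/\sqrt n,
$$
and $z_0,\dots,z_n$ are independent standard normals.

Let $F(\lambda)=e^{\psi(\lambda)}$ for $\lambda\ge0$ and $F(\lambda)=0$ otherwise. Let $Y_i=|h_i+\beta bz_i|$. Given $z_0$, the sum over $\sigma$ factorizes. By the symmetry of $z_i$, the expectation in the lemma equals
$$
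\mathbb E_{z_0}\prod_i\mathbb E_{z_i}\big[F(t+Y_i)+F(t-Y_i)\big]. \tag{9}
$$

Let $y\ge0$. If $t+y\ge0$, then $1+y\le(1+t+y)(1+|t|)$. Using $e^u\le1+2u$ on $[0,1]$, we get
$$
F(t+y)\le1+2(1+|t|)^2\psi(y).
$$
Also $F(t-y)\le3\cdot\mathbf 1\{y\le t\}\le3(1+|t|)^2\psi(y)$. The bracket in (9) is thus at most $1+10(1+t^2)\psi(Y_i)$.

The density of $bz_i$ is at most twice the standard normal density, so $\sum_i\mathbb E\psi(Y_i)\le2\kappa n/\beta^2$. Hence (9) is at most
$$
e^{20\kappa n/\beta^2}\,\mathbb Ee^{20\kappa z_0^2}=e^{20\kappa n/\beta^2}(1-40\kappa)^{-1/2}\le2e^{20\kappa n/\beta^2}. \qquad\blacksquare
$$

We next use two standard Gaussian inequalities [23].

- *Chevet's inequality.* Let $A$ be a square matrix and $g$ a vector, both with i.i.d. standard normal entries. For a subset $S$ of the unit ball, $\mathbb E\sup_{x,y\in S}x^TAy\le C\,\mathbb E\sup_{x\in S}g^Tx$.
- *Concentration.* An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/(2\ell^2)}$.

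**Lemma 6.** *Let $n\ge8$ and $m\ge1$. Fix $\sigma$, and let the weights $\omega_i\ge1$ be functions of $J\sigma$. Condition on any value of $J\sigma$ for which $\sum_i\omega_i^{-2}\le m$ and $\|J\sigma\|_2\le3\beta\sqrt n$. Then, with conditional probability at least $1-2e^{-m}$,*
$$
\rho(R)\le C_2\,\beta\sqrt{m/n}\,(R/m)^{1/3}\qquad\text{for all }R\ge m,
$$
*where $C_2$ is universal.*

*Proof.* Let
$$
S_R=\{\mathrm{diag}(w)^{1/2}u:\ w\in\mathcal W_R,\ \|u\|_2\le1\},
$$
so that $\rho(R)=\sup_{x,y\in S_R}x^TJy$. Write $N=N(R)$. By (3), every $x\in S_R$ has $\|x\|_2\le1$ and $\|x\|_1\le\sqrt N$. Taking $a_i=g_i^2$ in (3) and using $\mathbb Eg_i^6=15$ gives
$$
\mathbb E\sup_{x\in S_R}g^Tx\le R^{1/3}(15m)^{1/6}\le2\sqrt N. \tag{10}
$$

Decompose $J=\bar J+J'$ with $\bar J=\mathbb E[J\mid J\sigma]$. The matrix $\bar J$ is the orthogonal projection of $J$ onto the span of the functionals $(J\sigma)_i$, and $J'$ is independent of $J\sigma$. Explicitly,
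$$
\bar J=a\sigma^T+\sigma a^T-2\,\mathrm{diag}(a_i\sigma_i),\qquad\text{where}\quad\big((n-2)I+\sigma\sigma^T\big)a=J\sigma .
$$
Thus $\|a\|_2\le3\beta\sqrt n/(n-2)\le4\beta/\sqrt n$, and for $x,y\in S_R$,
$$
x^T\bar Jy\le\|a\|_2\,(2\sqrt N+2)\le16\beta\sqrt{N/n}.
$$

Under the conditioning, $S_R$ is a fixed set. Adding an independent centered Gaussian matrix to $J'$ produces the law of $\beta(A+A^T)/\sqrt{2n}$. Jensen's inequality, Chevet's inequality and (10) therefore give
$$
\mathbb E\sup_{x,y\in S_R}x^TJ'y\le C_1\beta\sqrt{N/n}.
$$
This supremum is $\beta\sqrt{2/n}$-Lipschitz in the underlying standard Gaussians. So it exceeds $(C_1+2)\beta\sqrt{N/n}$ with probability at most $e^{-N}$.

Apply these bounds at $R=8^jm$ for $j\ge0$, where $N=4^jm$. The failure probabilities sum to at most $2e^{-m}$. Monotonicity of $\rho$ extends the bound to all $R\ge m$, with $C_2=2(C_1+18)$. ∎

**Proof of Theorem 2.**

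**1. Parameters.** Choose a universal $\varepsilon\in(0,1]$ with $C_2\sqrt\varepsilon\le1/56$. Set
$$
c_0=\varepsilon/80,\qquad m=\varepsilon n/\beta^2,\qquad\Omega=1+\sqrt{2n/m}.
$$
For stable $\sigma$, let $\omega_i(\sigma)=\min\{1+\lambda_i(\sigma),\Omega\}$. The bound in Lemma 5 is now at most $2e^{m/4}$.

**2. The first inequality in (1).** By Lemma 5 and Markov's inequality, with probability at least $1-2e^{-m/4}$ every stable $\sigma$ satisfies $\sum_i\psi(\lambda_i(\sigma))\le m/2$. On this event,
$$
\sum_i\omega_i^{-2}\le m/2+n/\Omega^2\le m.
$$

**3. The second inequality in (1).** Both the stability of $\sigma$ and the hypotheses of Lemma 6 are determined by $J\sigma$. The probability that some stable $\sigma$ satisfies those hypotheses but violates the conclusion is therefore at most
$$
2e^{-m}\sum_\sigma\mathbb P(\sigma\text{ is stable})\le4e^{-3m/4}.
$$
For large $n$, the standard bound $\|J\|\le3\beta$ holds with probability at least $1-e^{-cn}$. It implies $\|J\sigma\|_2\le3\beta\sqrt n$ for all $\sigma$.

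**4. Conclusion.** Outside these exceptional events, (1) holds at every stable configuration, in particular at a maximizer of $\mathcal H$. The parameter $\Omega$ does not depend on $n$, so $k=m/(4\Omega)$ grows linearly in $n$. Theorem 1 applies for $n\ge n_\beta$. ∎

For the converse, define
$$
\mathcal F(x)=\mathbb E\log2\cosh(h+\beta\sqrt xZ)+\frac{\beta^2}4(1-x)^2 .
$$
Its derivative is $\frac{\beta^2}2\big(x-\mathbb E\tanh^2(h+\beta\sqrt xZ)\big)$. This is negative at $0$, positive at $1$, and zero only at $q$. Hence $\min_{[0,1]}\mathcal F=\mathcal F(q)$. Toninelli's theorem [22] states that
$$
\alpha(\beta,h)>1\quad\Longrightarrow\quad\limsup_{n\to\infty}\tfrac1n\mathbb E\log Z_n<\mathcal F(q). \tag{11}
$$

**Lemma 7.** *Let $\langle\cdot\rangle$ denote averaging over independent samples from a fixed probability measure on a finite set. Let $u$ be a centered Gaussian process on that set, with covariance $c(\sigma,\sigma')$ and constant variance $s$. Put $\bar c=\langle c(\sigma,\sigma')\rangle$. Then $\langle u\rangle\sim N(0,\bar c)$ and*
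$$
\mathbb E\Big(\langle e^u\rangle-e^{\langle u\rangle+(s-\bar c)/2}\Big)^2\le3e^{2s}\big\langle|c(\sigma,\sigma')-\bar c|\big\rangle .
$$

*Proof.* Let $\hat c(\sigma)$ be the average of $c(\sigma,\sigma')$ over $\sigma'$. Expanding the square shows that the left side equals
$$
e^s\big(\langle e^{c}\rangle-2\langle e^{\hat c}\rangle+e^{\bar c}\big).
$$
The exponential is $e^s$-Lipschitz on $[-s,s]$, and $\langle|\hat c-\bar c|\rangle\le\langle|c-\bar c|\rangle$. ∎

**Proof of Theorem 3.** Suppose that $t_{\rm mix}/n\to0$ in probability.

**1. The overlap concentrates under $\mu$.** Let $\Sigma$ be the covariance matrix of $\mu$. The Poincaré inequality for linear functions gives
$$
\|\Sigma\|\le1/\mathrm{gap}\le t_{\rm mix}/\log2 .
$$
For independent samples $\sigma,\sigma'$, the overlap $r=\sigma^T\sigma'/n$ satisfies
$$
\mathrm{Var}(r)=n^{-2}\big(\mathrm{tr}\,\Sigma^2+2\bar\sigma^T\Sigma\bar\sigma\big)\le2\|\Sigma\|/n,
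$$
where $\bar\sigma$ is the mean of $\mu$. So this variance tends to zero in probability.

**2. Removing one spin.** Write the Hamiltonian on $n+1$ spins as $\mathcal H'(\sigma)+\sigma_{n+1}(h+z(\sigma))$, with $\sigma\in\{\pm1\}^n$. Let $\langle\cdot\rangle$ refer to $\nu\propto e^{\mathcal H'}$.

The marginal of the first $n$ spins is $\nu(\sigma)\cosh(h+z(\sigma))/\langle\cosh(h+z)\rangle$. Hence $\nu$ is at most $\langle\cosh(h+z)\rangle$ times this marginal, and that factor has bounded expectation. Removing one spin changes the overlap by $O(1/n)$. By Step 1 and $|r|\le1$,
$$
\mathbb E\langle|r-Q|\rangle\to0,\qquad\text{where }Q=\langle r\rangle\in[0,1].
$$

**3. The free energy.** The Hamiltonian on $n$ spins has the law of $\mathcal H'+y$, where $y(\sigma)=\sum_{i<j}y_{ij}\sigma_i\sigma_j$ has independent $N(0,\beta^2/(n(n+1)))$ coefficients. As in [2],
$$
\mathbb E\log Z_{n+1}-\mathbb E\log Z_n=\mathbb E\log\langle2\cosh(h+z)\rangle-\mathbb E\log\langle e^y\rangle .
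$$
The processes $z$ and $y$ are independent of $\nu$ and have constant variances. Their covariances are $\beta^2r+O(1/n)$ and $\beta^2r^2/2+O(1/n)$.

Apply Lemma 7 to $z$, $-z$ and $y$, conditionally on $\nu$. By Step 2 the errors vanish in $L^2$. To take logarithms, use $|\log a-\log b|\le|a-b|/\min(a,b)$. For the first term the minimum is at least $2$. For the second it is at least $e^{\langle y\rangle}$, whose reciprocal is bounded in $L^2$. Thus the increment equals
$$
\mathbb E\Big[\log2\cosh(h+\beta\sqrt QZ)+\frac{\beta^2}2(1-Q)-\frac{\beta^2}4(1-Q^2)\Big]+o(1)=\mathbb E\,\mathcal F(Q)+o(1).
$$
This is at least $\mathcal F(q)-o(1)$. Summing over $n$ contradicts (11). ∎

### A.3 Proof of corollaries

**Proof of Corollary 1.** Put $\theta=h/\beta$. Since $\kappa\le\beta^2$, we may assume $\beta\ge\sqrt{c_0}$ in part 1.

For $\theta\ge2$, split the expectation defining $\kappa$ at $|\theta+Z|=1/\theta$ and $|\theta+Z|=\theta/2$. On the innermost range, the density of $\theta+Z$ is at most $e^{1-\theta^2/2}/\sqrt{2\pi}$, and $\int\beta^2(1+\beta|x|)^{-2}dx=2\beta$. This gives
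$$
\kappa\le3\beta e^{-\theta^2/2}+\theta^2e^{-\theta^2/8}+4\theta^{-2}.
$$
If $\beta e^{-\theta^2/2}$ is below a small enough universal constant, then $\beta\ge\sqrt{c_0}$ forces $\theta$ to be large. Hence $\kappa\le c_0$.

To handle $\alpha$, let $s=\beta\sqrt q$ and $I(s)=\int\mathrm{sech}^4(x)\,e^{-x^2/(2s^2)}dx$. We have
$$
1-q\le\frac{\sqrt\alpha}\beta,\qquad\qquad\alpha\ge\frac{\beta}{\sqrt{2\pi}}\,e^{-\theta^2/(2q)}\,I(s). \tag{12}
$$
The first bound is Jensen's inequality applied to $1-q=\mathbb E\,\mathrm{sech}^2(h+sZ)$. The second follows by symmetrizing the density of $h+sZ$ and using $\cosh\ge1$ and $s\le\beta$.

If $\alpha$ is small enough and $\beta\ge\sqrt{c_0}$, then $q\ge1/2$ and $I(s)$ is bounded below by a universal constant. So $\beta e^{-\theta^2/(2q)}\le C\alpha\le1$. Since $\beta^{1-q}\le\max(1,\beta^{1/\beta})\le2$,
$$
\beta e^{-\theta^2/2}=\beta^{1-q}\big(\beta e^{-\theta^2/(2q)}\big)^q\le2\sqrt{C\alpha}.
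$$
The previous case now applies, which proves part 1.

For part 2, the hypothesis gives $\beta\ge5$ and $\theta^2\le2\log\beta$. Suppose $\alpha\le1$. Then (12) gives $q\ge1-1/\beta$, so $s^2\ge20$ and
$$
I(s)\ge e^{-1/40}\int_{-1}^1\mathrm{sech}^4x\,dx\ge1.
$$
Moreover,
$$
e^{-\theta^2/(2q)}\ge e^{-\theta^2/2}\,\beta^{-1/(\beta-1)}\ge5^{-1/4}e^{-\theta^2/2}.
$$
By (12), $\alpha\ge5^{3/4}/\sqrt{2\pi}>1$, a contradiction. ∎

**Proof of Corollary 2.** The three inequalities follow, in order, from part 2 of Corollary 1, from Theorem 3, and from part 1 of Corollary 1. ∎

**Proof of Corollary 3.** The density of $h_i+\beta Z$ is also bounded by $c_0/(4\beta^2)$, and $\int(1+|x|)^{-2}dx=2$. So $\kappa$ is an average of bounded i.i.d. variables with mean at most $c_0/2$. Hence $\kappa\le c_0$ with probability tending to one, and Theorem 2 applies conditionally on the field. ∎
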